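# Instance Optimality of the Greedy Algorithm in Smoothed Contextual Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the contexts in a linear bandit are i.i.d. and slightly perturbed, the greedy algorithm is known to nearly match the Bayesian regret of every other algorithm on every instance. We determine what happens when an adversary chooses the context sequence before it is perturbed. For fixed dimension $d$, number of arms and perturbation size $\rho$, the Bayesian greedy algorithm is within a $\mathrm{polylog}(T)$ factor of optimal on every sequence and for every prior on the unit ball. This holds even against a competitor that sees all contexts in advance, and it extends to nonlinear models and non-Gaussian rewards. However, the factor is exponential in $1/\rho^2$, with a sharp threshold at $\rho=(\log T)^{-1/2\pm o(1)}$. Below the threshold, greedy can have regret $\tilde\Omega(\sqrt T)$ where $\mathrm{polylog}(T)$ is achievable. In low dimension, an algorithm that explores only after detecting its own past losses closes this gap up to a subpolynomial factor. In polylogarithmic dimension, no online algorithm does.

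## 1 Introduction

A bandit algorithm that explores makes some users worse off in order to serve later users better. The *greedy algorithm* gives each user the action that is best given the data so far. It is easy to deploy, and it is what self-interested users do on their own. We would like to know when this costs little.

Kannan et al. [7] approached the question through smoothed analysis. An adversary chooses the contexts of a linear bandit, and each context then receives a Gaussian perturbation of size $\rho$. They showed that greedy has regret $\tilde O(\sqrt T)$ over $T$ rounds. This is a worst-case guarantee, and it says little about instances on which much smaller regret is possible.

Raghavan, Slivkins, Vaughan and Wu [11] proved a stronger kind of statement: *on each instance*, batched greedy has Bayesian regret within a factor $\tilde O(1/\rho^2)$ of any algorithm. To obtain it, they replaced the adversary with i.i.d. contexts. Their proof depends on this. It simulates the competitor in slow motion, so a late round of greedy is compared with a much earlier round of the competitor. If the user population changes over time, these two rounds are unrelated. There is also a new reason to explore, since a chance to learn cheaply may never return.

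We give an instance-by-instance analysis for arbitrary context sequences.

### Our contributions

Let $\mathrm{OPT}$ be the least Bayesian regret of an algorithm that knows the entire context sequence. The *ratio* of an algorithm is its Bayesian regret divided by $\mathrm{OPT}+1$.

Our main result is that Bayesian greedy, without batching, has ratio $\mathrm{polylog}(T)$ on every smoothed sequence, when $\rho$, the dimension $d$ and the number of arms $K$ are fixed. The proof uses neither linearity nor Gaussian rewards. It applies to Lipschitz parametric models in which the actions of greedy are diverse.

Next, we show that the ratio of greedy must be exponential in $1/\rho^2$, up to logarithmic factors in the exponent. With i.i.d. contexts it is linear. Finally, we ask whether exploration removes this exponential dependence. It does in low dimension, and it cannot in general. The worst-case ratios fall into three regimes:

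| Regime | Greedy | Best online algorithm |
|---|---|---|
| $K=O(1)$, $d/\rho^2\le(\log T)^{1-\Omega(1)}$ | $T^{o(1)}$ | $T^{o(1)}$ |
| $K=d=2$, $\rho=(\log T)^{-3}$ | $\tilde\Omega(\sqrt T)$ | $T^{o(1)}$ |
| $K,d,1/\rho$ suitable powers of $\log T$ | $\tilde\Omega(T^{1/4})$ | $\tilde\Omega(T^{1/4})$ |

### Map of the paper

Sections 2–5 give related work, the model, the results and an overview of the proofs. Section 6 analyzes greedy, Section 7 proves the lower bounds, and Section 8 presents the exploring algorithm. Standard tools are in the appendix.

## 2 Related Work

**Positive results on the greedy algorithm.** The closest papers are [7] and [11]. Bastani et al. [3] and Kim and Oh [8] obtain polylogarithmic regret under conditions that make near-ties between actions rare. We make no such assumption, and our $\mathrm{OPT}$ ranges from $0$ to about $\sqrt T$. Slivkins et al. [13] characterize when greedy has sublinear regret in structured bandits. Asymptotic Bayes optimality of greedy goes back to Woodroofe [15], and was recently studied in high-dimensional Gaussian bandits by Singhvi et al. [12]. These comparisons with the Bayes-optimal policy concern stochastic contexts. We know of none for arbitrary context sequences.

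**Technical aspects.** The idea of simulating a competitor from greedy's data, and then using the myopic optimality of greedy, is due to [11]. Our simulation is different because it must run at full speed. One of its steps generates a few extra observations from a fitted model, as in Le Cam [9] and in sample amplification [2]. Our diversity lemma follows [7], with an anti-concentration argument from [4]. Our estimation lemma uses classical likelihood-ratio techniques [5, 16]. The lower bound for all algorithms is in the spirit of pointer chasing [10].

## 3 Our Model and Preliminaries

There are $T\ge3$ rounds. A latent vector $\theta$ is drawn from a known prior on the unit ball $\Theta\subset\mathbb R^d$. In round $t$ a context $c_t$ arrives. It specifies a finite set of arms and a mean reward function $f_t(a,\cdot):\Theta\to\mathbb R$ for each arm $a$. The learner picks $a_t$ and observes a reward $r_t$ with density $p_\mu$ and mean $\mu=f_t(a_t,\theta)$. The context sequence may be random, but it is independent of $\theta$ and unaffected by the learner. So all algorithms face the same sequence.

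Write $\Delta_t(a,v)=\max_b f_t(b,v)-f_t(a,v)$ and $\Delta_t=\Delta_t(a_t,\theta)$. *Bayesian regret* is $\mathrm{BR}=\mathbb E\sum_t\Delta_t$.

Let $H_t$ be the history of contexts and rewards through round $t$. An *online* algorithm chooses $a_t$ from $H_{t-1}$ and $c_t$. The benchmark $\mathrm{OPT}$ is the least Bayesian regret of an algorithm that also sees $c_1,\dots,c_T$ in advance. By backward induction, a deterministic algorithm attains it.

**The greedy algorithm.** Let $\pi_t$ be the posterior of $\theta$ given $H_{t-1}$. Greedy chooses the arm that maximizes $\int f_t(a,v)\,\pi_t(dv)$, breaking ties by index.

**Data diversity.** In a *smoothed instance* there are at most $K$ arms per round, $p_\mu=\mathcal N(\mu,1)$, and
$$f_t(a,\theta)=x_{a,t}^\top\theta,\qquad x_{a,t}=\mu_{a,t}+\varepsilon_{a,t}.$$
The mean vectors $\mu_{a,t}$ form an arbitrary fixed sequence in the unit ball. Perturbations are independent across rounds and coordinates. In each coordinate they are $\mathcal N(0,\Gamma_t)$ across arms, where
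$$\rho^2\le\Gamma_t(a,a)\le1/d\qquad\text{and}\qquad\Gamma_t(a,b)\le\Gamma_t(a,a).$$
This allows all the correlation patterns of [11]. In particular, it allows *action-independent* perturbations ($\Gamma_t=\rho^2I$) and *fully correlated* ones (all entries equal $\rho^2$).

More generally, an instance is *regular* if the following hold for some $\sigma,R\ge1$.

- **(R1)** The densities $p_\mu$ have a common support, and for all possible means $\mu,\mu'$ and all $\lambda\ge0$,
$$\int p_\mu^{1+\lambda}p_{\mu'}^{-\lambda}\le e^{\sigma\lambda(1+\lambda)(\mu-\mu')^2},\qquad\int\sqrt{p_\mu p_{\mu'}}\le e^{-(\mu-\mu')^2/8}.$$
- **(R2)** Each $f_t(a,\cdot)$ is $L_t$-Lipschitz and bounded by $L_t$, where $L_t$ is determined by $c_t$ and $\mathbb E[e^{L_t^2/R^2}\mid c_1,\dots,c_{t-1}]\le e$.

Condition (R1) holds for unit-variance Gaussian rewards. By Hoeffding's lemma, it also holds for Bernoulli rewards with means bounded away from $0$ and $1$.

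For $h\le1$, an online algorithm is *$h$-diverse* if, for all $t$ and all $v,v'\in\Theta$,
$$\Pr\big[\,|f_t(a_t,v)-f_t(a_t,v')|\ge h\|v-v'\|\ \big|\ H_{t-1}\big]\ge\tfrac12 .$$
We write $Y=R^2/h^2$.

**A note on notation.** We treat $\sigma$ as a constant. The symbols $\tilde O$ and $\tilde\Omega$ hide $\mathrm{polylog}(T)$ factors. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$, and $x_+,x_-$ for the positive and negative parts of $x$.

## 4 Statement of the Results

We start with the guarantee for greedy.

**Theorem 4.1.**

(a) *On any regular instance on which greedy is $h$-diverse,*
$$\mathrm{BR}(\mathrm{greedy})\le\Psi\cdot(\mathrm{OPT}+1),\qquad\Psi=(2dY\log T)^{O(dY\log2Y)} .$$

(b) *This bound holds on every smoothed instance, with $Y=O(\log^2(2K)/\rho^2)$.*

Since the prior is arbitrary, a frequentist statement follows, in the manner of Wald's complete class theorem [14].

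**Corollary 4.2.** *Fix a smoothed context sequence and any algorithm, with expected regret $\mathrm{Reg}(\theta)$ at $\theta$. There is a distribution over priors such that greedy, run with a prior drawn from it, has expected regret at most $\Psi\cdot(\mathrm{Reg}(\theta)+2)$ at every $\theta\in\Theta$.*

The exponential dependence on $1/\rho^2$ is necessary.

**Theorem 4.3.** *Let $T$ be large and $K=2$, and let the perturbations have variance $\rho^2$ and any correlation across arms. In each case below there is a smoothed instance with $\mathrm{BR}(\mathrm{greedy})=\tilde\Omega(\sqrt T)$ and $\mathrm{OPT}=O(\log^3T)$.*

(a) *$d=O((\log\log T)^3)$ and any $\rho^2\le c/(\log T\,(\log\log T)^6)$, for an absolute constant $c>0$.*

(b) *$d=2$ and any $\rho\le(\log T)^{-3}$.*

**Remark 4.4.** Take $K$ and $d$ as in part (a), and $\rho=(\log T)^{-\beta}$. The worst-case ratio of greedy is $T^{o(1)}$ for $\beta<1/2$ and $\tilde\Omega(\sqrt T)$ for $\beta>1/2$. Solving part (a) for $T$ gives ratio $\exp(\Omega(\rho^{-2}/\log^6(1/\rho)))$ in dimension $O(\log^3(1/\rho))$.

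In low dimension, exploration repairs this failure.

**Theorem 4.5.** *There is an online algorithm whose ratio is at most $\exp\big(O(d^2\log^2(2dK\log T/\rho))\big)$ on every smoothed instance.*

In higher dimension, no algorithm has a guarantee like that of [11].

**Theorem 4.6.** *For large $T$, there are $d,K,1/\rho\le\log^9T$, a prior, and two sequences with fully correlated perturbations such that every online algorithm has ratio $\tilde\Omega(T^{1/4})$ on one of them.*

**Remark 4.7.** On i.i.d. linear instances, the bound of [11] is quantitatively stronger than Theorem 4.1, and it does not require bounded priors. We do not determine the optimal dependence on $d$ in our exponents, and we make no claims about running time.

## 5 Overview: Key Techniques

With arbitrary contexts, a simulation cannot afford to lose even a constant fraction of the data. Halving the data can raise an error probability from $T^{-1/2}$ to $T^{-1/4}$, just before the rounds in which the error is costly.

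We use the following observation instead: *all algorithms with small regret see nearly the same rewards*. Each of them sees roughly the best arm's mean plus noise, whichever arms it pulls. So we can run the competitor on greedy's own rewards, and use a fitted model only for old rounds and for clearly bad arms. The competitor's regret pays for its share of the error. Greedy's share is governed by its *deficit*, the sum of $\Delta_t^2$ over recent rounds.

The difficulty is that the deficit depends on $\theta$. Hypotheses under which the deficit is large stay in the posterior. They can pull greedy toward an arm that is wrong for other hypotheses, which then acquire a deficit of their own. Theorem 4.3 turns this into a cascade across about $\log T$ time scales.

The upper bound shows that the cascade dies out once "large" means about $Y\log\log T$. We order hypotheses by the time at which they began to accumulate a deficit. Diversity makes the posterior on the older ones concentrate, so a hypothesis can be harmed for long only by younger ones. Charging each harm to younger hypotheses, with weight inversely proportional to age, gives a contraction.

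A separate argument shows that deficits do not persist. A sufficiently old deficit is visible in the data, and conditioning on a visible event leaves greedy an ordinary Bayesian learner.

## 6 Analysis: Greedy Algorithm

We fix a regular instance and a deterministic $h$-diverse online algorithm. We assume that it is greedy only from Section 6.3 on.

### 6.1 Data Diversity and Estimation

The next two lemmas are proved in the appendix. The first reduces Theorem 4.1(b) to part (a).

**Lemma 6.1.** *A smoothed instance is regular with $\sigma=1$ and $R^2=8\log(3K)$. On it, greedy is $\Omega(\rho/\sqrt{\log2K})$-diverse, and every online algorithm is $(\rho/2K)$-diverse.*

**Lemma 6.2.** *For each interval $I$ of at least $d$ rounds, there is an estimate $\hat\theta_I\in\Theta$ computed from these rounds such that $\xi_I=h^2|I|\,\|\hat\theta_I-\theta\|^2/128$ satisfies*
$$\mathbb E[e^{\xi_I}\mid\theta,\text{ history before }I]\le e^{\bar d},\qquad\bar d=O(d\log2Y).$$

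**Preliminaries.** For a large constant $C_0$, set
$$M=\lceil(C_0\,dY\log T)^8\rceil,\qquad n_j=M^j,\qquad\delta_j=M^{1/4}/\sqrt{n_j}.$$
*Window* $j$ is $W_j=(n_j,n_{j+1}]$. All intervals are truncated at $T$. The deficit and the normalized regret of window $j$ are
$$D_j=\sum_{t\in W_j}\Delta_t^2,\qquad g_j=\delta_j\,\mathbb E\sum_{t\in W_j}\Delta_t .$$
Two parameters $B\ge J\ge1$ are chosen later. We write $X\lesssim Z$ for $X\le M^{O(1)}(Z+T^{-4})$, where the exponent does not depend on $B$ or $J$.

The contexts are *tame* if $L_t\le M^{1/8}$ for all $t$, and $\sum_{t\in I}L_t^2\le2R^2\max(|I|,M)$ for all intervals $I$. Let $\hat\theta_j=\hat\theta_{[1,n_j]}$, and call it *accurate* if $\|\hat\theta_j-\theta\|\le M^{1/8}/\sqrt{n_j}$. On tame contexts, an accurate $\hat\theta_j$ predicts every mean reward to within $\delta_j$.

Call an event *negligible* if it has probability $O(T^{-10})$. By Markov's inequality applied to (R2) and Lemma 6.2, failures of tameness or accuracy are negligible. By Cauchy–Schwarz, a negligible event contributes $O(RT^{-4})$ to any total regret, which $\lesssim$ absorbs.

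We need the posterior to concentrate even after conditioning on a rare event. Let $\mathcal E$ be an event determined by $\theta$ and $H_n$. For $t>n$, let $\pi_t(\cdot\mid\mathcal E)$ be the law of $\theta$ given $H_{t-1}$ and $\mathcal E$, and put
$$s_t^{\mathcal E}=\int\|\theta-v\|\,\pi_t(dv\mid\mathcal E).$$

**Lemma 6.3.** *There is $B_1=O(Y(\bar d\log M+J))$ such that, for every such $\mathcal E$ and every $\ell\ge M$,*
$$\Pr\Big[\mathcal E,\ \text{contexts are tame},\ \sum_{n+\ell<t\le n+M^3\ell}(L_ts_t^{\mathcal E})^2>B_1\Big]\le e^{-J}\Pr[\mathcal E].$$

*Proof.* Work under $\Pr[\cdot\mid\mathcal E]$. Lemma 6.2 still applies to intervals after round $n$. Cover the rounds after $n$ by consecutive intervals $I_0,\dots,I_m$ with $|I_k|=2^k\ell$ and $m=O(\log M)$. For $k\ge1$ let
$$\xi_k=\xi_{I_{k-1}},\qquad\xi_k^*=\max_{t\in I_k}\mathbb E[\xi_k\mid H_{t-1}].$$
For $t\in I_k$, the triangle inequality through $\hat\theta_{I_{k-1}}$ gives $(s_t^{\mathcal E})^2\le256(\xi_k+\xi_k^*)/(h^2|I_{k-1}|)$. So on tame contexts the sum in the lemma is at most $1024\,Y\sum_k(\xi_k+\xi^*_k)$.

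By Lemma 6.2, $\mathbb E\exp(\sum_k\xi_k)\le e^{\bar dm}$. Next, $\exp\mathbb E[\xi_k\mid H_{t-1}]$ is bounded by the martingale $\mathbb E[e^{\xi_k}\mid H_{t-1}]$. Given the history before $I_{k-1}$, the maximal inequality yields $\Pr[\xi_k^*>\bar d+u]\le e^{-u}$, and hence $\mathbb E\,e^{\xi_k^*/2}\le2e^{\bar d/2}$.

The variable $\xi^*_k$ is known by the end of $I_k$. So these bounds multiply over even $k$, and separately over odd $k$. By Markov's inequality, each of the three sums is $O(\bar dm+J)$ except with probability $e^{-J}/3$. ∎

### 6.2 Simulation at Full Speed

Fix $j\ge2$ and $t\in W_j$, and write $\delta=\delta_{j-1}$. Note that $\delta^2|W_j|\le M^{5/2}$.

Call an arm *plausible* if $\Delta_t(a,\hat\theta_{j-1})\le4\delta$. If the contexts are tame and $\hat\theta_{j-1}$ is accurate, then the best arm is plausible and every plausible arm has regret at most $6\delta$.

Let $\mu_s^*=\max_af_s(a,\theta)$. We compare recent rewards with those of the best arms through
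$$\Lambda_t=\sum_{n_{j-1}<s<t}\log\frac{p_{f_s(a_s,\theta)}(r_s)}{p_{\mu^*_s}(r_s)} .$$
Round $t$ is *clean*, an event denoted $\mathcal C_t$, if the contexts through round $t$ are tame, $\hat\theta_{j-1}$ and $\hat\theta_j$ are accurate, and $\Lambda_t\le6\sigma B$.

Let $\mathbb E_t$ denote expectation given $(H_{t-1},c_t)$. Let $b_t$ be the plausible arm that minimizes $\mathbb E_t[\Delta_t(b,\theta);\mathcal C_t]$, and put
$$\Delta_t'=\Delta_t(b_t,\theta),\qquad q_j=\delta_j\sum_{t\in W_j}\mathbb E[\Delta_t';\mathcal C_t].$$

**Lemma 6.4.** $q_j\lesssim e^{6\sigma B}\,\delta_j\,\mathrm{OPT}$.

*Proof.* Fix $t\in W_j$ and let $m=n_{j-1}$. Run the optimal competitor on the true contexts. When it pulls arm $a'_s$ in round $s<t$, give it a reward $y_s$ as follows.

1. If $s\le m$, draw $y_s$ with mean $f_s(a'_s,\hat\theta_j)$.
2. If $s>m$ and $\Delta_s(a'_s,\hat\theta_{j-1})\le4\delta$, set $y_s=r_s$.
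3. Otherwise, draw $y_s$ with mean $f_s(a'_s,\hat\theta_{j-1})$.

Output $a'_t$ if it is plausible, and otherwise output the best arm for $\hat\theta_{j-1}$. Let $X$ be the regret of the output. Given $(H_{t-1},c_t)$, the output is a plausible arm independent of $\theta$. Hence $\mathbb E[\Delta'_t;\mathcal C_t]\le\mathbb E[X;\mathcal C_t]$.

Condition on $\theta$, all contexts, and $r_1,\dots,r_m$. We may assume that the contexts through $t$ are tame and that $\hat\theta_{j-1}$ is accurate, since otherwise $\mathcal C_t$ fails. An implausible arm then has regret above $2\delta$, while the substitute has regret at most $2\delta$. So $X\le\min(\Delta_t(a'_t,\theta),6\delta)$. We now change the law of $(r,y)$ three times.

*First,* use $\theta$ in place of $\hat\theta_j$ in rule 1, and call the resulting law $P_1$. Given any $r$ for which $\mathcal C_t$ holds, the squared changes in the means sum to at most $m\delta_j^2=M^{-1/2}$. By Fact A.1, the likelihood ratio exceeds $e$ with negligible probability. Thus
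$$\mathbb E[X;\mathcal C_t]\le e\,\mathbb E_{P_1}[X;\mathcal C_t]+O(T^{-10}).$$

*Second,* draw each $r_s$ with $m<s<t$ independently with mean $\mu_s^*$, and call this law $P_2$. Since $dP_1/dP_2=e^{\Lambda_t}$,
$$\mathbb E_{P_1}[X;\mathcal C_t]\le e^{6\sigma B}\,\mathbb E_{P_2}X .$$

*Third,* compare the law of $y$ under $P_2$ with its law $P_3$ in a real run of the competitor. Under rule 2, the mean of $y_s$ is off by $\Delta_s(a'_s,\theta)\le6\delta$. Under rule 3, it is off by at most $\delta\le\Delta_s(a'_s,\theta)$. In both cases the squared error is at most $6\delta\,\Delta_s(a'_s,\theta)$. Letting $\lambda\to0$ in (R1) gives $\mathrm{KL}(p_\mu\|p_{\mu'})\le\sigma(\mu-\mu')^2$. So
$$\mathrm{KL}(P_3\|P_2)\le6\sigma\delta\,\mathbb E_{P_3}\sum_s\Delta_s(a'_s,\theta).$$
Any two densities satisfy $p\le2q+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(q\|p)$. Therefore
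$$\mathbb E_{P_2}X\le2\,\mathbb E_{P_3}\Delta_t(a'_t,\theta)+72\sigma\delta^2\,\mathbb E_{P_3}\sum_s\Delta_s(a'_s,\theta).$$
After removing the conditioning and summing over $t\in W_j$, the right side is at most $(2+72\sigma M^{5/2})\,\mathrm{OPT}$. ∎

Both of our algorithms will satisfy, outside a negligible event,
$$\Delta_t\le6\delta_{j-1}\qquad\text{for all }j\ge2\text{ and }t\in W_j.\tag{1}$$
By Markov's inequality, this implies
$$\Pr[D_j\ge1/M]\lesssim g_j.\tag{2}$$

**Lemma 6.5.** *Assume (1), and let $j\ge3$. Let $\mathcal U_j$ be the event that some $t\in W_j$ is not clean although $\sum_{n_{j-1}<s<t}\Delta_s^2\le2B$. Then $\Pr[\mathcal U_j]\lesssim e^{-J}(g_{j-1}+g_j)$.*

*Proof.* Condition on $\theta$ and the contexts, so that $\Delta_s$ is known before $r_s$. Let $\nu$ be the first round in which the deficit accumulated after $n_{j-1}$ exceeds $2/M$. By Fact A.1, the terms with $s<\nu$ contribute at most $1$ to every $\Lambda_t$, outside a negligible event.

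Given the past at time $\nu$, the same fact shows that with probability at least $1-e^{-J}$ the remaining terms contribute at most $J+2\sigma\sum_{\nu\le s<t}\Delta_s^2$, for all $t$. We have $1+J+4\sigma B\le6\sigma B$. Finally, $\Pr[\nu\le n_{j+1}]\lesssim g_{j-1}+g_j$ by (2). ∎

### 6.3 Deficits Do Not Spread

From here on the algorithm is greedy. Its arm has posterior mean at least that of the true best arm, so
$$\Delta_t\le2L_t\int\|\theta-v\|\,\pi_t(dv).\tag{3}$$
For $t\in W_j$, the integral is at most $\|\theta-\hat\theta_j\|+\mathbb E[\|\theta-\hat\theta_j\|\mid H_{t-1}]$. By Lemma 6.2 and the inequalities of Jensen and Markov, both terms are at most $M^{1/8}/\sqrt{n_j}$ outside a negligible event. This proves (1).

Set
$$S=128(\bar d+J)/h^2,\qquad B=9+64B_1+256R^2S=O(Y(\bar d\log M+J)).$$

**Lemma 6.6.** *For $j\ge3$, $\ \Pr[D_{j-1}<B\le D_j]\lesssim q_j+e^{-J}(g_{j-1}+g_j)$.*

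*Proof.* Write $\delta=\delta_{j-1}$. Split $W_j$ into at most $M^3$ *blocks* of length $\ell=n_{j-2}$, numbered from $1$. Under (1), each block adds at most $36\delta^2\ell\le1$ to the deficit.

**Step 1: ages and typical runs.** Let $\tau=0$ if $D_{j-1}\ge B$. Otherwise let $\tau$ be the first block by whose end the deficit within $W_j$ is at least $1$, with $\tau=\infty$ if there is none. By (2), $\Pr[\tau<\infty]\lesssim g_{j-1}+g_j$.

For $t$ in block $i$, define the *age* $u_t=i-1-\tau$. When $u_t\ge1$, let $s_t$ denote $s_t^{\{\tau\le p\}}$ evaluated at $p=\tau$. Call round $t$ *typical* if all of the following hold.

- **(T1)** The contexts through $t$ are tame, and $\Delta_s\le6\delta$ for all $s\le t$ in $W_j$.
- **(T2)** If $\sum_{n_{j-1}<s<t}\Delta_s^2\le2B$, then $t$ is clean.
- **(T3)** For each $1\le u\le u_t$, the estimate from the last $u$ complete blocks is within $\sqrt{S/(u\ell)}$ of $\theta$.

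Let $\mathcal A$ be the event that some round of $W_j$ is atypical or that $\sum_{t\in W_j:\,u_t\ge1}(L_ts_t)^2>B_1$.

The event $\{\tau\le p\}$ is determined by $\theta$ and the history through block $p$. Given this event, Lemma 6.2 shows that (T3) fails for a given run of blocks starting at $p+1$ with probability at most $e^{-J}$. Lemma 6.3 applies to the same event, and Lemma 6.5 handles (T2). A union bound gives
$$\Pr[\mathcal A]\lesssim e^{-J}(g_{j-1}+g_j).\tag{4}$$

**Step 2: one round.** Fix $t$ in block $i$, and condition on $(H_{t-1},c_t)$. Typicality, cleanness and the events $\{\tau\le p\}$ for $p<i$ are now properties of $\theta$. Let
$$\varphi(\theta)=f_t(b_t,\theta)-f_t(a_t,\theta).$$
This function is $2L_t$-Lipschitz, and $\mathbb E_t\varphi\le0$ because $a_t$ is greedy. Among the $\theta$ for which $t$ is typical and $\tau\ge1$, we single out two kinds:

- a *victim* has $u_t\ge1$ and $\varphi>4L_ts_t$;
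- a *source* has $\varphi<0$, and its deficit within $W_j$ before round $t$ is at least $B$.

By (T1), sources also have $u_t\ge1$. By (T2), any $\theta$ with $\tau\ge1$ and $\varphi<0$ is a source, or makes $t$ clean, or makes $t$ atypical. Also $\varphi_-\le\Delta'_t$. Put
$$\zeta_t=\mathbb E_t[\Delta'_t;\mathcal C_t]+\mathbb E_t[\Delta'_t;\ t\text{ atypical}].$$
We claim that victims can be charged to younger sources: for every $p\ge1$,
$$\mathbb E_t[\varphi;\text{ victim},\tau\ge p]\le2\,\mathbb E_t[\varphi_-;\text{ source},\tau>p]+2\zeta_t.\tag{5}$$

If the left side is nonzero, let $k\ge p$ be the least value of $\tau$ that victims take with positive probability. A victim $\theta$ with $\tau=k$ satisfies
$$\mathbb E_t[\varphi\mid\tau\le k]\ge\varphi(\theta)-2L_ts_t\ge\varphi(\theta)/2>0 .$$
So these victims contribute at most $2\,\mathbb E_t[\varphi;\tau\le k]$. The left side of (5) is therefore at most
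$$2\,\mathbb E_t[\varphi;\tau\le k]+2\,\mathbb E_t[\varphi_+;\tau>k]=2\,\mathbb E_t\varphi+2\,\mathbb E_t[\varphi_-;\tau>k].$$
Since $\mathbb E_t\varphi\le0$, this proves (5).

Let $w(p)$ be the supremum of $\varphi/u_t$ over victims with $\tau\le p$, or $0$ if there are none. It is nondecreasing, $w(0)=0$, and $w\le6\delta$ because $\varphi\le\Delta_t$. Multiply (5) by $w(p)-w(p-1)$ and sum over $p$:
$$\mathbb E_t[\varphi^2/u_t;\text{ victim}]\le\mathbb E_t[\varphi\,w(\tau);\text{ victim}]\le2\,\mathbb E_t[\varphi_-\,w(\tau);\text{ source}]+12\delta\zeta_t .$$

Take a source $\theta'$ of age $u$ and a victim $\theta$ of age at least $u$. By (T3), both are within $\sqrt{S/(u\ell)}$ of the same estimate. Hence $\varphi(\theta)+\varphi_-(\theta')\le4L_t\sqrt{S/(u\ell)}$, and the product of these two terms is at most $4L_t^2S/(u\ell)$. It follows that
$$\mathbb E_t[\varphi^2/u_t;\text{ victim}]\le\frac{8SL_t^2}{\ell}\,\mathbb E_t[u_t^{-2};\text{ source}]+12\delta\zeta_t.\tag{6}$$

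**Step 3: summing over rounds.** Let $\mathcal E=\{D_{j-1}<B\le D_j\}$. On $\mathcal E$, let $t^*$ be the round in which the deficit within $W_j$ reaches $B$, and let $u^*=\max(1,u_{t^*})$. Define
$$\Phi=\mathbb E[1/u^*;\mathcal E].$$
The true $\theta$ can be a source only on $\mathcal E$, and only at ages $u\ge u^*$. On tame contexts each block has $\sum_tL_t^2\le2R^2\ell$, and $\sum_{u\ge u^*}u^{-2}\le2/u^*$. Write $\varphi_t$ for $\varphi(\theta)$ in round $t$. Then (6) gives
$$\sum_{t\in W_j}\mathbb E[\varphi_t^2/u_t;\text{ victim}]\le32R^2S\,\Phi+12\delta\sum_{t\in W_j}\mathbb E\zeta_t.\tag{7}$$

On $\mathcal E\setminus\mathcal A$, consider the rounds $t\le t^*$ with $u_t\ge1$. Their total deficit is at least $B-3$, and they are clean by (T2). In each of them $\Delta_t\le(\varphi_t)_++\min(\Delta'_t,6\delta)$, so
$$\Delta_t^2\le32(L_ts_t)^2+2\varphi_t^2\,\mathbf 1\{\text{victim}\}+12\delta\Delta'_t\,\mathbf 1_{\mathcal C_t}.$$
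Sum over these rounds, use $B-3-32B_1\ge B/2$, and divide by $u^*\ge u_t$. Taking expectations and applying (7),
$$\tfrac B2\,(\Phi-\Pr[\mathcal A])\le64R^2S\,\Phi+36\delta\sum_{t\in W_j}\mathbb E\zeta_t .$$
Since $64R^2S\le B/4$, we obtain $\Phi\lesssim\Pr[\mathcal A]+\delta\sum_t\mathbb E\zeta_t$. The arm $b_t$ is plausible, so $\delta\sum_t\mathbb E\zeta_t\lesssim q_j+\Pr[\mathcal A]$. The lemma follows from $\Pr[\mathcal E]\le M^3\Phi$ and (4). ∎

### 6.4 Regret Bound for Greedy

A deficit from two windows ago can be read off the data. Let $\hat D_{j-2}=\sum_{t\in W_{j-2}}\Delta_t(a_t,\hat\theta_j)^2$. Outside a negligible event, the triangle inequality gives
$$\Big|\hat D_{j-2}^{1/2}-D_{j-2}^{1/2}\Big|\le2\delta_j\sqrt{n_{j-1}}\le1.\tag{8}$$

**Lemma 6.7.** *For $j\ge4$, $\ \Pr[D_{j-2}\ge B,\ D_j\ge B]\lesssim e^{-J}g_{j-2}$.*

*Proof.* Let $\mathcal E=\{\hat D_{j-2}\ge4\}$. By (8), up to negligible events, $\{D_{j-2}\ge B\}\subset\mathcal E\subset\{D_{j-2}\ge1\}$. So $\Pr[\mathcal E]\lesssim g_{j-2}$.

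The event $\mathcal E$ is determined by $H_{n_j}$ alone, so $\pi_t(\cdot\mid\mathcal E)=\pi_t$ on $\mathcal E$. Apply (1) to the first block of $W_j$, and apply (3) and Lemma 6.3 to the rest. This gives $D_j\le1+4B_1<B$ on $\mathcal E$, except with probability $e^{-J}\Pr[\mathcal E]+O(T^{-10})$. ∎

*Proof of Theorem 4.1(a).* If $D_j\ge B$, then one of three events holds:
$$\{D_{j-1}<B\le D_j\},\qquad\{D_{j-2}<B\le D_{j-1}\},\qquad\{D_{j-2}\ge B,\ D_j\ge B\}.$$
Lemmas 6.6 and 6.7 bound their probabilities. Greedy satisfies $\mathbb E\Delta_t\le\mathbb E\Delta'_t$, and $b_t$ is plausible. So for $j\ge7$,
$$g_j\lesssim q_j+\Pr[\mathcal U_j]+\Pr[D_{j-1}\ge B]+\Pr[D_j\ge B]\lesssim\sum_{i=j-3}^{j}(q_i+e^{-J}g_i).\tag{9}$$
Let $G_j=g_j/\delta_j$ be the Bayesian regret in window $j$. By Lemma 6.4, there is a constant $c$ independent of $J$ such that
$$G_j\le M^c\Big(e^{6\sigma B}\,\mathrm{OPT}+1+e^{-J}\sum_{i=j-3}^jG_i\Big).$$
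Choose $J=(c+1)\log M$ and sum over the at most $M$ windows. The first $M^7$ rounds cost at most $2RM^7$. Hence
$$\mathrm{BR}\le2RM^7+M^{c+1}(e^{6\sigma B}\,\mathrm{OPT}+1)+\tfrac4M\,\mathrm{BR}.$$
Since $B=O(dY\log(2Y)\log M)$, the theorem follows. ∎

*Proof of Corollary 4.2.* For a prior $\pi$, let $\psi_\pi(\theta)$ be the expected regret at $\theta$ of greedy with prior $\pi$, minus $\Psi(\mathrm{Reg}(\theta)+1)$. It is continuous on $\Theta$, because Gaussian likelihoods are continuous in total variation. By Theorem 4.1, $\int\psi_\pi\,d\pi\le0$.

It suffices to find a convex combination of these functions in the open convex set $\{\psi\in C(\Theta):\max\psi<1\}$. If there were none, the Hahn–Banach and Riesz theorems would give a probability measure $\pi$ with $\int\psi_{\pi'}\,d\pi\ge1$ for all $\pi'$. This fails for $\pi'=\pi$. ∎

## 7 Lower Bounds

### 7.1 A Cascade: Proof of Theorem 4.3

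A *staircase with margin $\gamma$* consists of vectors $v_0,v_1,\dots$ and $z_0,z_1,\dots$ in the unit ball such that
$$z_i^\top v_j\ge\gamma\ \text{ for }j\ge i,\qquad z_i^\top v_j\le-\gamma\ \text{ for }j<i .$$
We need $m=\lceil\log T\rceil$ pairs.

For part (b), put $v_j$ on the unit circle at angle $j\pi/(2m)$, and $z_i$ at angle $\pi/2+(i-\frac12)\pi/(2m)$. The margin is at least $1/(2m)$.

For part (a), round $m$ up to a power of two and use one coordinate for each dyadic subinterval of $[0,m)$. Let $v_j$ indicate the intervals containing $j$. Let $z_i$ equal $+1$ on the dyadic decomposition of $[i,m)$ and $-1$ on that of $[0,i)$. The inner products are $\pm1$ with the right signs, and all norms are $O(\sqrt{\log m})$. Normalizing gives margin $\Omega(1/\log m)$.

By the Johnson–Lindenstrauss lemma [6], any $2m$ vectors in the unit ball can be mapped to dimension $O(\eta^{-2}\log m)$ with all inner products preserved to within $\eta$. So we get $\gamma=\Omega(1/\log m)$ in dimension $O(\log^3m)$.

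**The instance.** Let $C=\lceil31/\gamma\rceil$ and $N=\lceil128\gamma^{-2}\log T\rceil$. Let $k<m$ be the largest integer with $2NC^{2k}\le T$, and let $\lambda=\log(24(k+1))$. In both parts, the assumption on $\rho$ ensures
$$32NC^2\lambda^2\rho^2\le1.\tag{10}$$
The prior is uniform on $\theta_j=C^{-j}v_j$, $0\le j\le k$. Phase $i=0,\dots,k$ lasts $NC^{2i}$ rounds. It offers a *safe* arm with mean vector $0$ and a *risky* arm with mean vector $z_i$, except that phase $0$ uses $-z_0$. Leftover rounds offer a single arm.

By (10), the two perturbations differ by more than $\gamma/2$ along a given unit vector with probability at most $2e^{-\gamma^2/(32\rho^2)}\le T^{-2}$.

**The competitor.** It plays the risky arm until the end of the first phase $i$ whose average reward has absolute value at least $\gamma C^{-i}/2$. After that it plays optimally for $\theta_i$.

Under $\theta_j$, the risky arm's mean reward in phase $i$ has absolute value at most $\gamma C^{-i}/4$ if $i<j$, and at least $\gamma C^{-i}$ if $i=j$. Its rewards are independent Gaussians with variance at most $2$. So each test errs with probability at most $2e^{-N\gamma^2/64}\le2T^{-2}$. In each round of phases $1,\dots,j$, the risky arm is optimal with probability at least $1-T^{-2}$. Only phase $0$ costs more than a constant, so $\mathrm{OPT}=O(N)=O(\log^3T)$.

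**Greedy.** Let $\theta=\theta_k$, and consider a run that always plays safe. Let $\Lambda^{(j)}$ be its running log-likelihood ratio of $\theta_j$ to $\theta_k$. The increments have the form $w\eta-w^2/2$, where $\eta\sim\mathcal N(0,1)$ and $w\sim\mathcal N(0,s^2)$ are independent and $s^2\le4\rho^2C^{-2j}$. Since $\lambda^2s^2\le1/4$,
$$\mathbb E\,e^{\pm\lambda(w\eta-w^2/2)}\le\mathbb E\,e^{\lambda^2w^2}\le e^{2\lambda^2s^2}.$$
At most $2NC^{2j+2}$ rounds pass through the end of phase $\min(j+1,k)$. By (10) and the maximal inequality, $|\Lambda^{(j)}|\le1$ throughout these rounds except with probability $2e^{1/2-\lambda}$. So with probability at least $3/4$ this holds for all $j$.

Put $w_j=\pi_t(\theta_j)C^{-j}$, so that the posterior mean is $\bar\theta=\sum_jw_jv_j$. In phase $0$ we have $-z_0^\top\bar\theta\le-\gamma\sum_jw_j\le-\gamma\|\bar\theta\|$. In phase $i\ge1$, the event above gives
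$$\sum_{j\ge i}w_j\le\frac{e^2w_{i-1}}{C-1}\le\frac\gamma4\sum_{j<i}w_j,\qquad\text{so}\qquad z_i^\top\bar\theta\le-\frac{3\gamma}4\sum_{j<i}w_j<-\frac\gamma2\|\bar\theta\| .$$
In each such round, greedy would pick the safe arm with probability at least $1-T^{-2}$.

Hence, with probability at least $1/2$, greedy always plays safe and loses at least $\gamma C^{-k}/2$ in each round of phase $k$. Its Bayesian regret is at least $\gamma NC^k/(4(k+1))=\tilde\Omega(\sqrt T)$. ∎

### 7.2 Pointer Chasing: Proof of Theorem 4.6

Let $L=\log T$, and set
$$b=\lceil7\log_2L\rceil,\quad K=2^b,\quad N=\lceil32L\rceil,\quad\rho=\eta=L^{-5},\quad\alpha_i=2^{-i}/\lceil T^{1/4}\rceil .$$
Let $k\le L$ be the largest integer with $2bN/\alpha_k^2\le T$. Draw $\omega_0,\dots,\omega_k$ independently and uniformly from $\{0,1\}^b$. The vector $\theta$ has *levels* $0,\dots,k$, with coordinates
$$\theta_{0,l}=-\alpha_0(1+\omega_{0,l}),\qquad\theta_{i,a,l}=\alpha_i(1+\omega_{i,l})\,\mathbf 1\{a=\omega_{i-1}\}\quad(i\ge1),$$
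for $l\in[b]$ and $a\in\{0,1\}^b$. Then $d\le L^9$, level $i$ has squared norm at most $4b\alpha_i^2$, and $\|\theta\|\le1$.

Phase $i$ has $b$ parts of $N/\alpha_i^2$ rounds each. Part $l$ of phase $0$ offers the mean vectors $0$ and $e_{0,l}$, and we call the latter arm *informative*. Part $l$ of phase $i\ge1$ offers the $K$ basis vectors $e_{i,a,l}$. Here the informative arm is $a=\omega_{i-1}$, and it is also the best arm.

The *short* sequence consists of phase $0$, and the *long* sequence consists of all phases. Both are padded with single-arm rounds.

On the short sequence $\mathrm{OPT}=0$. On the long one, a competitor pulls the informative arms and reads each bit of $\omega_i$ in phase $i$, with error probability at most $e^{-N/16}\le T^{-2}$. It pays essentially only for phase $0$, so $\mathrm{OPT}=\tilde O(T^{1/4})$.

Fix an online algorithm and run it on the long sequence. Let $\mathcal E_i$ be the event that more than an $\eta$ fraction of its pulls in phase $i$ are informative. Let $Q_i$ be the law of $\omega$ and the run when levels $i,\dots,k$ of $\theta$ are set to zero. The true law is $P=Q_{k+1}$.

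Stop the run at the end of phase $\min(i+1,k)$, or as soon as a chosen arm makes $\mathcal E_i$ occur. By the chain rule, the stopped laws under $Q_i$ and $Q_{i+1}$ have KL divergence at most
$$\kappa^2:=4\eta bN+32\rho^2b^2N=O(L^{-4}\log L).$$
The first term comes from informative pulls and the second from perturbations. By Pinsker's inequality, $|Q_i(\mathcal E_i)-Q_{i+1}(\mathcal E_i)|\le\kappa$. Also, the unstopped laws through phase $i+1$ are within total variation $Q_i(\mathcal E_i)+\kappa$. The same calculation within phase $0$ gives $Q_0(\mathcal E_0)\le P(\mathcal E_0)+\kappa$.

Under $Q_i$ the run is independent of $\omega_i$. So $Q_i(\mathcal E_{i+1})\le1/(\eta K)$ by Markov's inequality, and
$$Q_{i+1}(\mathcal E_{i+1})\le Q_i(\mathcal E_i)+\kappa+\frac1{\eta K}.$$
Iterating gives $P(\mathcal E_k)\le P(\mathcal E_0)+o(1)$.

The algorithm behaves identically in phase $0$ of the two sequences. If $P(\mathcal E_0)\ge1/2$, its regret on the short sequence is at least $\eta bN/(2\alpha_0)=\tilde\Omega(T^{1/4})$. Otherwise $P(\mathcal E_k)\le2/3$, and its regret on the long sequence is at least $(1-\eta)bN/(3\alpha_k)=\Omega(\sqrt T)$. ∎

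## 8 Exploration in Low Dimension: Proof of Theorem 4.5

We use Sections 6.1 and 6.2 with $h=\rho/2K$, which Lemma 6.1 allows for every algorithm. Set
$$\beta=1+\sqrt{2J+3d\log M},\qquad B_0=1+24\beta^2d\log M,\qquad B=9B_0 .$$

**The algorithm.** Play arbitrarily in the first $M^2$ rounds. At the start of window $j\ge2$, raise an *alarm* if $\hat D_{j-2}\ge4B_0$.

- Without an alarm, play $b_t$ throughout the window. Hypotheses that are not clean are ignored, so they cannot start a cascade.
- With an alarm, run a fresh copy of LinUCB over the plausible arms. Use width $\beta$ and ridge regression centered at $\hat\theta_{j-1}$, with initial matrix $V_0=n_{j-1}M^{-1/4}I$.

Only plausible arms are played, so (1) holds.

We use two facts from Abbasi-Yadkori et al. [1, Theorem 2 and Lemma 11]. Let $V_t$ be $V_0$ plus the Gram matrix of the chosen vectors $x_t$, and let $Z_t=\log(\det V_t/\det V_0)$.

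- If $\|\theta-\hat\theta_{j-1}\|_{V_0}\le1$, then with probability at least $1-e^{-J}$ the ridge estimate is always within $1+\sqrt{2J+Z_t}$ of $\theta$ in the $V_t$-norm.
- If all $\|x_s\|_{V_0^{-1}}\le1$, then $\sum_{s\le t}\|x_s\|^2_{V_{s-1}^{-1}}\le2Z_t$.

On tame contexts with $\hat\theta_{j-1}$ accurate, both premises hold, $Z_t\le3d\log M$, and the best arm is plausible. Optimism then gives $\Delta_t\le2\beta\|x_t\|_{V_{t-1}^{-1}}$. So an alarm window has $D_j<B_0$, except with conditional probability $e^{-J}$ or on a negligible event.

**Analysis.** We ignore negligible events. By (8), $D_{j-2}\ge B$ triggers an alarm in window $j$, and an alarm implies $D_{j-2}\ge B_0$. Define
$$\mathcal F_j=\{\text{alarm in }W_j,\ D_j\ge B_0\},\qquad\mathcal F'_j=\{\text{no alarm in }W_j,\ D_{j-1}<B,\ D_j\ge B_0\}.$$
By the LinUCB bound and (2), $\Pr[\mathcal F_j]\lesssim e^{-J}g_{j-2}$.

On $\mathcal F'_j\setminus\mathcal U_j$, the rounds of $W_j$ are clean up to and including the one in which the deficit reaches $B_0$. Since $a_t=b_t$, we get $6\delta_{j-1}\sum_t\Delta'_t\mathbf 1_{\mathcal C_t}\ge B_0\ge1$. Markov's inequality gives $\Pr[\mathcal F'_j]\lesssim q_j+\Pr[\mathcal U_j]$.

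Suppose $D_j\ge B_0$ but neither event holds. Then $D_{j-1}\ge B$ and window $j$ has no alarm, so $D_{j-2}<B$. Thus $\mathcal F_{j-1}$ or $\mathcal F'_{j-1}$ holds. This bounds $\Pr[D_j\ge B_0]$ by the probabilities of these four events.

Finally, if $D_{j-2},D_{j-1},D_j<B_0$ and $\mathcal U_j$ fails, then every round of $W_j$ is clean and has $a_t=b_t$. By Lemma 6.5, for $j\ge9$,
$$g_j\lesssim q_j+\Pr[\mathcal U_j]+\sum_{i=j-2}^j\Pr[D_i\ge B_0]\lesssim\sum_{i=j-5}^j(q_i+e^{-J}g_i).$$
We conclude exactly as from (9), with $J=O(\log M)$. The ratio is $M^{O(1)}e^{6B}=\exp(O(d^2\log^2M))$. ∎

## Appendix A: Auxiliary Lemmas

**Fact A.1.** *Assume (R1). Let $\mu_s,\mu'_s$ be predictable, and let $y_s\sim p_{\mu_s}$ given the past. Put $\Lambda_n=\sum_{s\le n}\log(p_{\mu_s}(y_s)/p_{\mu'_s}(y_s))$ and $V_n=\sum_{s\le n}(\mu_s-\mu'_s)^2$. Then*
$$\Pr[\exists n:\Lambda_n>2\sigma V_n+J]\le e^{-J}.$$
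*If $V_n\le V\le1/(4\sigma)$ always, then $\Pr[\exists n:\Lambda_n>1]\le e^{-1/(8\sigma V)}$.*

*Proof.* By (R1), $\exp(\lambda\Lambda_n-\sigma\lambda(1+\lambda)V_n)$ is a supermartingale. Apply the maximal inequality with $\lambda=1$ and with $\lambda=1/(4\sigma V)$. ∎

### A.1 Proof of Lemma 6.1

Condition (R1) is a direct Gaussian calculation. Take $L_t=\max_a\|x_{a,t}\|$. We have $\mathbb E\,e^{\|\varepsilon_{a,t}\|^2/4}\le(1-\frac1{2d})^{-d/2}\le\sqrt2$ and $L_t^2\le2+2\max_a\|\varepsilon_{a,t}\|^2$. So $\mathbb E\,e^{L_t^2/8}\le2K$, and (R2) follows from Jensen's inequality.

For diversity, fix the history and a unit vector $v$, and drop the subscript $t$ on contexts. We need $\Pr[|v^\top x_{a_t}|<h]\le1/2$. Each $v^\top x_a$ has density at most $1/(\rho\sqrt{2\pi})$. A union bound gives the claim for every algorithm with $h=\rho/2K$.

For greedy, let $e$ be the direction of the posterior mean, or any unit vector if that mean is zero. The choice depends on the perturbations only through the values $e^\top\varepsilon_a$. Let $y_0=\sqrt{2\log4K}$ and $h=\rho/(12(1+y_0))$.

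If $|v^\top e|\le1/\sqrt2$, condition on these values. Then $v^\top x_{a_t}$ is Gaussian with variance at least $\rho^2/2$, and the claim follows.

Otherwise, condition on the components orthogonal to $e$, and let $y_a=e^\top\varepsilon_a/\sqrt{\Gamma(a,a)}$. The event $|v^\top x_a|<h$ confines $y_a$ to an interval of length at most $2\sqrt2h/\rho$. Regress the other arms' perturbations on $y_a$. Because $\Gamma(a,b)\le\Gamma(a,a)$, the function $q_a(y)=\Pr[a_t=a\mid y_a=y]$ is nondecreasing. Hence $q_a(y)\Pr[y_a\ge y]\le\Pr[a_t=a]$.

The standard normal density satisfies $\phi(y)\le(1+y_+)\Pr[y_a\ge y]$. So $q_a(y)\phi(y)\le(1+y_0)\Pr[a_t=a]$ for $y\le y_0$. Integrating over the intervals and summing over arms,
$$\Pr[|v^\top x_{a_t}|<h]\le\Pr[\max_ay_a>y_0]+(1+y_0)\frac{2\sqrt2h}\rho\le\frac12 .\qquad∎$$

### A.2 Proof of Lemma 6.2

Condition on $\theta$ and the history before $I$. Let $n=|I|$, $\kappa=nh^2/64$, and
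$$Z(v)=\prod_{t\in I}\Big(\frac{p_{f_t(a_t,v)}(r_t)}{p_{f_t(a_t,\theta)}(r_t)}\Big)^{1/2}.$$
Let $\hat\theta_I$ be the mean of the density on $\Theta$ proportional to $Z$. Computing it does not require $\theta$. By Jensen's inequality and Cauchy–Schwarz,
$$\big(\mathbb E\,e^{\xi_I}\big)^2\le\mathbb E\Big[\int_\Theta e^{\kappa\|v-\theta\|^2}Z(v)\,dv\Big]\cdot\mathbb E\Big[\Big(\int_\Theta Z(v)\,dv\Big)^{-1}\Big].$$

By (R1) and diversity, each factor of $Z(v)$ has conditional mean at most
$$\tfrac12+\tfrac12e^{-h^2\|v-\theta\|^2/8}\le e^{-h^2\|v-\theta\|^2/32}.$$
So the first expectation is at most $(\pi/\kappa)^{d/2}$.

For the second, let $\alpha^2=d/(3\sigma R^2n)\le1$ and $\Theta'=\theta+\alpha(\Theta-\theta)\subset\Theta$. Points of $\Theta'$ are within $2\alpha$ of $\theta$. So (R1) with $\lambda=1/2$, together with (R2) and Jensen's inequality, gives $\mathbb E\,Z(v)^{-1}\le e^{3\sigma\alpha^2R^2n}=e^d$ on $\Theta'$. Also
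$$\Big(\int_{\Theta}Z\Big)^{-1}\le\mathrm{vol}(\Theta')^{-2}\int_{\Theta'}Z^{-1},\qquad\mathrm{vol}(\Theta')\ge(2\alpha/\sqrt d)^d .$$
So the second expectation is at most $e^d(\sqrt d/2\alpha)^d$. The product of the two bounds is $e^d(48\pi\sigma Y)^{d/2}$, which proves the lemma. ∎
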